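# How accurate can the delta method be? A lower bound for normal means and its exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a delta-method approximation be much more accurate than its Taylor remainder suggests? We consider a normal reduced-form statistic with known covariance, and a smooth function of its mean with full-rank derivative on a connected open parameter set. For the chi-squared approximation to the Wald statistic there are only two possibilities. Either the error is of exact order $1/n$ on a nonempty open set, or it is exponentially small, uniformly on compact sets. We find all functions of the second kind, in all dimensions. They are built from linear maps and the eigenvalue maps of compact simple Lie algebras. Examples are the length of a three-dimensional vector and the spectrum of a complex Hermitian matrix. We determine the exact exponent of their error. We also show that the normal approximation itself has error $o(1/n)$ at all parameter values only for affine functions, and that this bound is attained.

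JEL Classification: C10, C12

Key words: Delta method, Wald statistic, lower bounds, isoparametric submanifolds

## 1 Introduction

The delta method replaces a function $\phi$ of an estimator by its linearization, and is usually justified by a bound on the remainder. Kasy (2015) gives a condition on the remainder which implies uniform convergence in distribution. He shows that it holds on compact parameter sets, and that convergence fails if the remainder diverges. This makes the size of the remainder a natural diagnostic for the quality of the approximation.

What matters for inference, however, is the error in distribution. That error can be smaller than the remainder, because a nonlinear map can move probability mass around while leaving a distribution almost unchanged. This paper determines how much can be gained from such cancellation. We take the reduced-form statistic to be exactly normal with known covariance, so that all error is due to the delta method. Its mean ranges over a connected open set, on which $\phi$ is smooth with derivative of full rank.

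Some cancellation is familiar. The remainder is typically of order $n^{-1/2}$, while Wald confidence sets have coverage error $O(1/n)$. We show that an error of $o(1/n)$, at all parameter values and levels, is possible only for an explicit list of functions. For functions on this list the error is exponentially small. No rate in between occurs.

For real-valued $\phi$, the list consists of the functions
$$\phi(t)=a\,\|P(t-t_0)\|+b't+c, \tag{1}$$
in coordinates where the covariance is the identity. Here $P$ is an orthogonal projection of rank three and $Pb=0$; for affine functions the first term is absent. For vector-valued $\phi$, the list has one building block for each compact simple Lie algebra. Every nonlinear function on the list has a remainder of exact order $n^{-1/2}$. Its error in distribution is nevertheless $\exp(-n\delta^2/2+o(n))$, where $\delta$ is the distance from the mean to the nearest singularity of $\phi$.

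Section 2 discusses related work. Section 3 introduces the setting and two lemmas. Section 4 states the main results, and Section 5 applies them to examples. Proofs are in Appendix A.

## 2 Literature

Quantitative versions of the delta method mostly provide upper bounds. Pinelis and Molzon (2016) prove Berry–Esseen bounds of order $n^{-1/2}$. Gaunt and Sutcliffe (2023) obtain order $1/n$ for smooth test functions and a class of non-normal limits that includes quadratic forms. Andrews and Mikusheva (2016) bound the distribution of minimum distance statistics in terms of curvature. Drton and Xiao (2016) and Bei and Navjeevan (2026) study points where the derivative vanishes, which we exclude.

The closest work concerns Edgeworth expansions of Wald statistics. Phillips and Park (1988) derive the $1/n$ term and use it to look for formulations of a restriction that converge faster. Hansen (2006) refines the expansion for a single restriction in a normal regression. Critchley, Marriott and Salmon (1996) give a geometric account of the dependence on the formulation. Our Lemma 1 is an expansion of this known type; see also Chandra and Ghosh (1979). Our contribution is to regard the vanishing of the $1/n$ term as a system of differential equations for $\phi$, to find all its solutions, and to determine the error that remains. We are not aware of an earlier classification, even for real-valued $\phi$.

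Several tools come from geometry. Lemma 2 is the flat case of the curvature formula of O'Neill (1966). For a single restriction, equation (4) below is the curvature identity that appears in the work of Kowalski and Preiss (1987) on uniform measures. The link between harmonic products of linear forms and reflection groups is classical. We use the classification of isoparametric submanifolds, which we state in the appendix. Finally, the eigenvalue density in the proof of Theorem 2 comes from the formula of Harish-Chandra (1957), and is familiar from Brownian motion in Weyl chambers (Grabiner, 1999).

## 3 Preliminaries

**Assumption 1 (Normal reduced form).** $T_n\sim N(\mu,I_d/n)$, where $\mu$ ranges over a nonempty connected open set $U\subset\mathbb R^d$. The function $\phi:U\to\mathbb R^k$ is $C^\infty$, and its derivative $D$ has rank $k$ everywhere.

Any other known nonsingular covariance reduces to this case by a linear change of coordinates. Let $V=DD'$, and define
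$$X_n=\sqrt n\,V(\mu)^{-1/2}(\phi(T_n)-\phi(\mu)),\qquad \widetilde X_n=\sqrt n\,V(\mu)^{-1/2}D(\mu)(T_n-\mu).$$
The linear term $\widetilde X_n$ is exactly $N(0,I_k)$. The Wald statistics with true and with estimated variance are
$$W_n^0=\|X_n\|^2,\qquad W_n^1=n\,(\phi(T_n)-\phi(\mu))'V(T_n)^{-1}(\phi(T_n)-\phi(\mu)).$$
On the event $T_n\notin U$, the statistics may be defined in any measurable way. We write $W_n$ for either Wald statistic; all results hold for both. Let $F_k$ and $f_k$ be the distribution function and density of $\chi^2_k$.

**Definition 1 (Approximation errors).**
$$e_n(\mu)=\sup_z|P_\mu(W_n\le z)-F_k(z)|,\qquad b_n(\mu)=\sup_{h}|E_\mu h(X_n)-E_\mu h(\widetilde X_n)|,$$
where $h$ ranges over 1-Lipschitz functions bounded by 1.

Thus $e_n$ is the largest coverage error of the Wald confidence set over all nominal levels. The error $b_n$ is the bounded Lipschitz distance used by Kasy (2015). He normalizes $X_n$ by a diagonal matrix, which does not affect rates at a given $\mu$.

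Fix $\mu$. Up to an event of exponentially small probability, $W_n=\|Y_n\|^2$, where $Y_n=\sqrt n\,G(Z/\sqrt n)$ and $Z=\sqrt n(T_n-\mu)$. Here $G(y)=V^{-1/2}(\phi(\mu+y)-\phi(\mu))$, with $V$ evaluated at $\mu$ for $W_n^0$ and at $\mu+y$ for $W_n^1$. Rotate coordinates so that $y=(v,u)\in\mathbb R^k\times\mathbb R^{d-k}$ and $G(y)=v+O(\|y\|^2)$.

Let $J_{ij}$ be the part of the Taylor series of $\frac12\|G\|^2$ which has degree $i$ in $v$ and degree $j$ in $u$. Expectations of functions of $(v,u)$ are taken under $N(0,I_d)$.

**Lemma 1 (Expansion).** *Under Assumption 1, fix $\mu$. There are an odd polynomial $p_1$ and an even polynomial $p_2$ such that, uniformly over Borel sets $B$,*
$$P(Y_n\in B)=E\big[\mathbf 1_B(v)\,(1+n^{-1/2}p_1(v)+n^{-1}p_2(v))\big]+O(n^{-3/2}).$$
*Moreover, uniformly in $z$,*
$$P_\mu(W_n\le z)=F_k(z)-\frac2n\sum_{j=1}^3\gamma_j(\mu)f_{k+2j}(z)+O(n^{-3/2}), \tag{2}$$
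*where, with $\kappa=EJ_{21}^2+2EJ_{30}J_{12}$,*
$$\gamma_3=\tfrac12EJ_{30}^2,\qquad \gamma_2=EJ_{40}+\tfrac12\kappa-\gamma_3,\qquad \gamma_1=EJ_{22}+\tfrac12EJ_{12}^2-\tfrac12\kappa.$$

The $\gamma_j$ are continuous in $\mu$. By (2), $n\,e_n(\mu)$ has a finite limit, which is zero if and only if all three coefficients vanish.

Write $g_a$ and $H_a$ for the gradient and Hessian of the component $\phi_a$. For $\xi\in\mathbb R^k$, let $g_\xi$ and $H_\xi$ be the gradient and Hessian of $\phi_\xi=\xi'\phi$. The derivative in direction $X$ is denoted $\partial_X$.

**Lemma 2 (Constant variance).** *Let $\phi$ be smooth on an open set, with $V\equiv I$. Then $H_ag_b=0$ and $\partial_{g_b}H_a=-H_aH_b=-H_bH_a$ for all $a,b$. For small $\xi$, the point $x_\xi=x+g_\xi(x)$ satisfies*
$$\phi(x_\xi)=\phi(x)+\xi,\qquad H_a(x_\xi)=H_a(x)\,(I+H_\xi(x))^{-1}.$$

We next describe the exceptional functions. Let $\mathfrak g$ be the Lie algebra of a compact connected Lie group, equipped with an invariant inner product. Let $\mathfrak t$ be a maximal abelian subalgebra. Throughout, $\alpha$ and $\beta$ denote positive roots, regarded as vectors in $\mathfrak t$ and **rescaled to unit length**.

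The adjoint orbit of $x\in\mathfrak g$ meets the chamber
$$\mathcal C=\{l\in\mathfrak t:\langle\alpha,l\rangle\ge0\text{ for all }\alpha\}$$
in exactly one point $\Lambda(x)$. We call $\Lambda$ the *eigenvalue map*. The point $x$ is *regular* if $\langle\alpha,\Lambda(x)\rangle>0$ for all $\alpha$. Three examples are:

- the length of a vector in $\mathbb R^3$, for $\mathfrak{su}(2)$;
- the ordered eigenvalues of a traceless complex Hermitian matrix, for $\mathfrak{su}(q)$;
- the singular values of a real antisymmetric matrix of order $2q+1$, each of the $q$ pairs listed once, for $\mathfrak{so}(2q+1)$.

**Definition 2 (Spectral maps).** A function $\phi:\mathbb R^d\to\mathbb R^k$ is a *spectral map* if, after a rigid motion of $\mathbb R^d$ and an invertible affine transformation of $\mathbb R^k$,
$$\phi(t)=\big(y_0,\ \Lambda_1(x_1)+c_1y_1,\ \dots,\ \Lambda_p(x_p)+c_py_p\big). \tag{3}$$
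The $x_j$ and $y_j$ are disjoint blocks of the coordinates of $t$, and need not exhaust them. For $j\ge1$, $x_j$ ranges over a compact simple Lie algebra $\mathfrak g_j$ with eigenvalue map $\Lambda_j$, $y_j$ ranges over a copy of $\mathfrak t_j$, and $c_j\ge0$. The block $y_j$ is omitted if $c_j=0$, and $y_0$ may be empty. The *singular set* $\mathcal S$ consists of the points where some $x_j$ is not regular.

The case $p=0$ gives the affine maps of rank $k$, for which $\mathcal S$ is empty.

## 4 The accuracy of the delta method

Our main result identifies all functions for which the error is smaller than $1/n$.

**Theorem 1 (Lower bound and exceptions).** *Under Assumption 1, the following are equivalent.*

*(a) $\liminf_n n\,e_n(\mu)=0$ for every $\mu\in U$.*

*(b) $V$ is constant on $U$ and, after normalizing $\phi$ so that $V=I$,*
$$\sum_{a=1}^k(\operatorname{tr}H_a)^2=2\sum_{a=1}^k\operatorname{tr}(H_a^2)\quad\text{on }U. \tag{4}$$

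*(c) $\phi$ is the restriction of a spectral map whose singular set does not meet $U$.*

*(d) For every compact $K\subset U$ there are $C,c>0$ such that $\sup_{\mu\in K}e_n(\mu)\le Ce^{-cn}$ for all $n$.*

*If these conditions fail, then $n\,e_n(\mu)$ has a positive limit for all $\mu$ in a nonempty open set.*

**Remarks:**

- For $k=1$, the spectral maps are the functions (1). If $d\le2$ or $U=\mathbb R^d$, only affine functions satisfy (c).
- The correction in (2) is $f_{k+2}(z)$ times a polynomial of degree at most two. Where it is not identically zero, the coverage error is of exact order $1/n$ at all but at most two nominal levels in $(0,1)$.
- The lower bound carries over to the worst-case error in any model with known covariance that contains the normal one. Exponential accuracy is claimed only under exact normality.

The next result gives the exact exponent, and shows that the accuracy does not come from a small remainder.

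**Theorem 2 (Exact exponent).** *Let $T_n\sim N(\mu,I_d/n)$, and let $\phi$ be a spectral map that is not affine. Let $U=\mathbb R^d\setminus\mathcal S$, and let $\delta(\mu)$ be the distance from $\mu$ to $\mathcal S$. For every $\mu\in U$:*

1. *$e_n(\mu)\le C_d\exp(-n\,\delta(\mu)^2/2)$ for all $n$, where $C_d$ depends only on $d$.*
2. *$\lim_n n^{-1}\log e_n(\mu)=-\delta(\mu)^2/2$.*
3. *$\sqrt n\,(W_n-\|\widetilde X_n\|^2)$ has a nondegenerate limit distribution.*

The cancellation does not restore uniformity near $\mathcal S$. In the coordinates of (3), homogeneity gives $e_n(\mu)=e_1(\sqrt n\mu)$. Hence $\sup_{\mu\in U}e_n(\mu)$ is a positive constant that does not depend on $n$. In these examples the remainder correctly locates the region where the approximation fails, but greatly overstates the error elsewhere.

For the full distribution of $X_n$ there are no nonlinear exceptions.

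**Theorem 3 (The normal approximation).** *Under Assumption 1, suppose that $\phi$ is not affine. Then $\liminf_n n\,b_n(\mu)>0$ for all $\mu$ in a nonempty open set. This rate is attained: for $\phi(t)=\arctan(t_1/t_2)$ on $U=\{t\in\mathbb R^2:t_2>0\}$, we have $b_n(\mu)=O(1/n)$ at every $\mu\in U$.*

It matters that $\mu$ ranges over an open set. For $\phi(x,y)=x'y/\|y\|$, the statistic $X_n$ is exactly normal whenever $x$ has mean zero. This follows by conditioning on $y$, as in Kleibergen (2002).

## 5 Applications

### 5.1 Stylized examples

For $d=k=1$, Lemma 1 gives $\gamma_3=\frac{15}8(\phi''/\phi')^2$. For the functions $1/t$, $t^2$ and $\sqrt t$ considered by Kasy (2015), $e_n(\mu)$ is therefore of exact order $1/n$ at every $\mu>0$.

His remaining example, $|t|$, extends to $\phi(t)=\|t\|$ on $\mathbb R^d\setminus\{0\}$. Here $V=1$, and formula (7) in the appendix gives
$$\gamma_2=\gamma_3=0,\qquad \gamma_1=\frac{(d-1)(d-3)}{8\|\mu\|^2}.$$
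For $d=3$ the cancellation can be seen directly. Let $a=\sqrt n\|\mu\|$, and let $\Phi'$ be the standard normal density. Then $X_n$ has density
$$(1+x/a)\,\big[\Phi'(x)-\Phi'(x+2a)\big],\qquad x>-a.$$
The term $(x/a)\Phi'(x)$ is odd, so it drops out of symmetric intervals. At $a=3$, the nominal 95% interval misses on one side with probability about 0.044, and on the other with probability about 0.006. The sum differs from the nominal value by about $10^{-5}$.

### 5.2 Weak instruments

The just-identified IV estimator is $t_1/t_2$. Since $d=2$, Theorem 1 shows that no smooth reparametrization of the coefficient achieves $e_n=o(1/n)$ on an open set. With identity covariance, reporting the angle $\arctan(t_1/t_2)$ attains the best possible rate in Theorem 3.

### 5.3 Eigenvalues

Suppose that a matrix with distinct eigenvalues $\lambda_i$ is observed with normal noise that is isotropic in the Frobenius norm. Let $\phi$ be the vector of ordered eigenvalues. For complex Hermitian matrices, Theorem 2 applies with $\delta=\min_{i\ne j}|\lambda_i-\lambda_j|/\sqrt2$. For real symmetric matrices, (7) gives
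$$\gamma_1=-\tfrac14\sum_{i<j}(\lambda_i-\lambda_j)^{-2},$$
so the error is of exact order $1/n$.

### 5.4 Minimum distance estimation

Let $m$ be a smooth immersion of an open subset of $\mathbb R^k$, and suppose that $\phi(t)=\operatorname{argmin}_x\|t-m(x)\|^2$ satisfies Assumption 1. If $k<d$, then $U$ includes misspecified means, for which $\phi(\mu)$ is the pseudo-true value.

By the first-order condition, each level set of $\phi$ is an open piece of an affine space. The quadratic forms $H_a$ therefore vanish on its tangent space. If $V$ is constant, they also annihilate its normal space, by Lemma 2, and so $H_a=0$. Hence $e_n=o(1/n)$ throughout $U$ only if the estimator is affine on $U$.

## 6 Conclusion

For a normal mean with known covariance ranging over a connected open set, the accuracy of the delta method for smooth full-rank functions has a sharp limit. The normal approximation cannot improve on $1/n$ throughout the set unless the function is affine. The chi-squared approximation can do so exactly for spectral maps, and its error is then exponentially small on compact sets. Condition (b) of Theorem 1 decides between these cases using the first two derivatives of the function.

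## Appendix A: Proofs

### Results used from the literature

Let $\mathfrak g$ be the Lie algebra of a compact connected group $\mathcal G$, with Weyl group $\mathcal W$. Put $\varpi(l)=\prod_\alpha\langle\alpha,l\rangle$. For (L1), (L2) and Weyl's formula, see Duistermaat and Kolk (2000) and Berndt, Console and Olmos (2016).

**(L1)** $\Lambda$ is positively homogeneous and 1-Lipschitz. The non-regular points form an algebraic set of codimension at least three. At regular points, $\Lambda$ is real analytic and $D\Lambda\,D\Lambda'=I$. At such a point there are mutually orthogonal 2-planes, one for each $\alpha$, on which the Hessian of $\langle\xi,\Lambda\rangle$ acts as the scalar $\langle\alpha,\xi\rangle/\langle\alpha,\Lambda\rangle$. This Hessian vanishes on their orthogonal complement.

**(L2)** $\varpi$ is harmonic, and $\varpi(wl)=\det(w)\varpi(l)$ for $w\in\mathcal W$.

**(L3)** The formulas of Weyl and Harish-Chandra (1957) state that, for nonzero constants $c,c'$,
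$$\int_{\mathfrak g}f=c\int_{\mathcal C}\varpi(l)^2\int_{\mathcal G}f(\mathrm{Ad}_gl)\,dg\,dl,$$
$$\varpi(l)\varpi(\lambda)\int_{\mathcal G}e^{\langle\mathrm{Ad}_gl,\lambda\rangle}dg=c'\sum_{w\in\mathcal W}\det(w)\,e^{\langle wl,\lambda\rangle}\qquad(l,\lambda\in\mathfrak t).$$

A submanifold of $\mathbb R^d$ is *isoparametric* if its normal bundle is flat and the shape operators of parallel normal fields have constant eigenvalues. Its shape operators commute, and their joint eigenvalues are called its curvature normals.

**(I)** *Suppose that all curvature normals of a connected isoparametric submanifold of $\mathbb R^d$ are nonzero and have multiplicity two. Then, after a rigid motion, it is an open part of a regular adjoint orbit in a compact Lie algebra $\mathfrak g=\mathbb R^d$, which may have a center.*

This statement combines the following results. The submanifold extends to a complete one (Terng, 1987). With no zero curvature normal, the extension is a product of compact irreducible factors (Terng, 1985). The factors are classified by their codimension.

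- Codimension one gives the 2-sphere.
- Codimension two gives a hypersurface of a sphere with 3, 4 or 6 principal curvatures (Münzner, 1980–81). With multiplicity two these are the orbits in $\mathfrak{su}(3)$ (Cartan, 1939), in $\mathfrak{so}(5)$ (Ozeki and Takeuchi, 1976), and in the algebra of type $G_2$ (Miyaoka, 2013, with the errata of 2016).
- Higher codimension gives a principal isotropy orbit of an irreducible symmetric space (Thorbergsson, 1991). All multiplicities equal two only for the adjoint representations (Helgason, 1978, Chapter X).

We use (I) only to prove that (b) implies (c). For $k=1$, only the case of the 2-sphere arises.

### Proof of Lemma 1

Let $\Psi$ be the local inverse of $(v,u)\mapsto(G(v,u),u)$. Choose a closed ball $\|y\|\le\eta$ on which $\|\Psi(y)\|\ge\|y\|/2$ and $\det D\Psi>0$. Put $\epsilon=n^{-1/2}$. After we discard an event of exponentially small probability, $Y_n$ and the last $d-k$ coordinates of $Z$ have joint sub-density
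$$(2\pi)^{-d/2}\exp\big(-\tfrac12\|\Psi(\epsilon y)/\epsilon\|^2\big)\det D\Psi(\epsilon y),\qquad \|y\|\le\eta/\epsilon.$$
Since $\Psi(\epsilon y)/\epsilon=\int_0^1D\Psi(s\epsilon y)\,y\,ds$, this expression is smooth in $\epsilon$, including at zero. Its third derivative in $\epsilon$ is bounded by a polynomial in $\|y\|$ times $e^{-\|y\|^2/8}$. It is also invariant under $(\epsilon,y)\mapsto(-\epsilon,-y)$. Expanding in $\epsilon$ and integrating out $u$ proves the first claim.

On balls centered at zero, $p_1$ contributes nothing. The spherical average of $p_2$ is a polynomial in $\|v\|^2$. Hence
$$P(W_n\le z)=F_k(z)+n^{-1}\sum_j\omega_jF_{k+2j}(z)+O(n^{-3/2})$$
for finitely many constants $\omega_j$. For $s>0$ and $\tau=1/(1+s)$, it follows that
$$Ee^{-s\|Y_n\|^2/2}=\tau^{k/2}\Big(1+n^{-1}\sum_j\omega_j\tau^j\Big)+O(n^{-3/2}).$$

We can also expand $\exp(-\frac s2\|G(\epsilon Z)/\epsilon\|^2)$ directly in $\epsilon$. Its third derivative is polynomially bounded in $Z$ while $\epsilon Z$ stays in a small ball. Let $J_3$ and $J_4$ be the cubic and quartic terms of $\frac12\|G\|^2$. Comparing coefficients gives
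$$\sum_j\omega_j\tau^j=E\big[\tfrac{s^2}2J_3(\sqrt\tau v,u)^2-sJ_4(\sqrt\tau v,u)\big].$$
If $C(u)$ is the quadratic term of $G(0,u)$, then $J_{03}=0$, $J_{12}=v'C(u)$ and $J_{04}=\frac12\|C(u)\|^2$. In particular, $EJ_{04}=\frac12EJ_{12}^2$. The right side therefore equals
$$\tfrac{s^2}2\big(\tau^3EJ_{30}^2+\tau^2\kappa+\tau EJ_{12}^2\big)-s\big(\tau^2EJ_{40}+\tau EJ_{22}+\tfrac12EJ_{12}^2\big).$$
With $s=(1-\tau)/\tau$, this is $(\tau-1)(\gamma_1+\gamma_2\tau+\gamma_3\tau^2)$. The identity $F_{m+2}-F_m=-2f_{m+2}$ gives (2). $\Box$

### Proof of Lemma 2

Differentiating the constant $g_a'g_b$ once gives $H_ag_b+H_bg_a=0$. Differentiating again gives
$$D^3\phi_a(g_b,X,Y)+D^3\phi_b(g_a,X,Y)+X'(H_aH_b+H_bH_a)Y=0. \tag{5}$$
Let $w=H_ag_b$. Equation (5) with indices $(a,a)$ and $X=Y=g_b$ yields $D^3\phi_a(g_a,g_b,g_b)=-\|w\|^2$. Likewise $D^3\phi_b(g_b,g_a,g_a)=-\|w\|^2$. Equation (5) with indices $(a,b)$, $X=g_a$ and $Y=g_b$ now reads $-3\|w\|^2=0$.

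Differentiating $H_ag_b=0$ gives $\partial_{g_b}H_a=-H_aH_b$. The left side is symmetric, so the Hessians commute.

Since $H_ag_\xi=0$, all the $g_a$ are constant along the integral curves of $g_\xi$. These curves are therefore straight lines. This gives $\phi(x_\xi)=\phi(x)+\xi$ and $g_a(x_\xi)=g_a(x)$. Differentiating the last identity in $x$ completes the proof. $\Box$

### An equivalent form of Definition 2

**Lemma 3.** *Up to the transformations in Definition 2, the spectral maps are exactly the maps $L\Lambda$, where $\Lambda$ is the eigenvalue map of a compact Lie algebra $\mathfrak g=\mathbb R^d$, and $L:\mathfrak t\to\mathbb R^k$ is linear with*
$$LL'=I,\qquad L\alpha\ne0,\qquad\langle L\alpha,L\beta\rangle=\|L\alpha\|^2\langle\alpha,\beta\rangle\quad\text{for all }\alpha,\beta. \tag{6}$$

*Proof.* Write $\mathfrak g=\mathfrak z\oplus\mathfrak g_1\oplus\dots\oplus\mathfrak g_p$, with center $\mathfrak z$ and simple ideals $\mathfrak g_j$. Under (6), non-orthogonal roots satisfy $\|L\alpha\|=\|L\beta\|$. The root system of $\mathfrak g_j$ is irreducible, so $\|L\alpha\|$ takes a single value $a_j\in(0,1]$ on it. Thus $L$ restricted to $\mathfrak t_j$ is $a_j$ times an isometry, and the images for different $j$ are orthogonal.

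In suitable orthonormal coordinates on $\mathbb R^k$, we then have
$$L(z,l_1,\dots,l_p)=(B_0z,\ a_1l_1+B_1z,\ \dots,\ a_pl_p+B_pz).$$
The condition $LL'=I$ says that $B_0B_0'=I$, that $B_jB_j'=(1-a_j^2)I$ for $j\geq1$, and that $B_iB_j'=0$ for $i\ne j$. Dividing block $j$ by $a_j$ gives (3), with $c_j=\sqrt{1-a_j^2}/a_j$.

Conversely, given (3), let $\mathfrak z$ consist of all coordinates other than the $x_j$, and divide block $j$ by $\sqrt{1+c_j^2}$. The result satisfies (6). $\Box$

### Proof of Theorem 1

By Lemma 1, (a) holds if and only if $\gamma_1,\gamma_2,\gamma_3$ vanish on $U$. The last sentence of the theorem follows from their continuity.

Clearly (d) implies (a). Condition (c) implies (d), because $\sup_{\mu\in K}P_\mu(T_n\notin U)$ is exponentially small and the Wald statistic of the spectral map is covered by Theorem 2, part 1. That result is proved independently below. For an affine map, the statistic is exactly chi-squared.

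It remains to show that (a) implies (b), and that (b) implies (c).

**(a) implies (b).**

Both Wald statistics are unchanged by invertible affine transformations of $\phi$. At a given point we may therefore take $\mu=0$, $\phi(0)=0$ and $D(0)=(I,0)$. Identify $v$ with $(v,0)$ and $u$ with $(0,u)$. Let $h=H_v(0)v$, and split $h=(h_1,h_2)\in\mathbb R^k\times\mathbb R^{d-k}$.

Write $V=I+V_1+V_2+\cdots$ for the Taylor series of $V$. Since $\xi'V\xi=\|g_\xi\|^2$, we have $v'V_1(y)v=2v'H_vy$. The cubic terms are then as follows.

- For $W_n^0$: $J_3=\frac12y'H_vy$, so that $J_{30}=\frac12v'H_vv$ and $J_{21}=h_2'u$.
- For $W_n^1$: $J_3=\frac12y'H_vy-v'H_vy$, so that $J_{30}=-\frac12v'H_vv$ and $J_{21}=0$.

In both cases, $\gamma_3=0$ means that $v'H_vv=0$ for all $v$. This holds at every point. Undoing the normalization, we obtain
$$g_\xi'H_\xi g_\xi=0\quad\text{on }U,\text{ for every }\xi.$$
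Differentiate this identity in the direction $g_\xi$. In the normalized coordinates the result is
$$D^3\phi_v(v,v,v)=-2\|h\|^2.$$

Write $\phi(v,0)=v+A(v)+B(v)+\cdots$, with $A$ quadratic and $B$ cubic. The last identity gives $v'B=-\frac13\|h\|^2$. Differentiating $\frac12v'H_v(0)v=0$ in $v$ gives $A=-h_1$.

For $W_n^0$, we have $J_{40}=\frac12\|A\|^2+v'B$ and $\kappa=E\|h_2\|^2$. Hence $\gamma_2=\frac16E\|h\|^2$.

For $W_n^1$, we have $\kappa=0$. Evaluate $V_1$ and $V_2$ at $(v,0)$. The coefficient of $s^2$ in $\|g_v(sv)\|^2$ is
$$v'V_2v=\|h\|^2+D^3\phi_v(v,v,v)=-\|h\|^2.$$
Using $V^{-1}=I-V_1+(V_1^2-V_2)+\cdots$, we get
$$2J_{40}=\|A-V_1v\|^2+2v'B-v'V_2v=\|A-V_1v\|^2+\tfrac13\|h\|^2.$$
Hence $\gamma_2\ge\frac16E\|h\|^2$.

In both cases $\gamma_2=0$ forces $h=0$. Thus $H_\xi g_\xi=0$ on $U$ for all $\xi$. Each $\xi'V\xi$ is therefore constant, and so is $V$.

Now take $V=I$. By Lemma 2, the quadratic term of $\phi$ depends only on $u$. It follows that $\kappa=0$, that $J_{12}=\frac12u'H_vu$, and that
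$$J_{22}=\tfrac12D^3\phi_v(v,u,u)=-\tfrac12\|H_vu\|^2.$$
Taking expectations shows that, whenever $V\equiv I$,
$$\gamma_2=\gamma_3=0,\qquad\gamma_1=\frac18\sum_a\big[(\operatorname{tr}H_a)^2-2\operatorname{tr}(H_a^2)\big]. \tag{7}$$
So $\gamma_1=0$ gives (4).

**(b) implies (c).**

Take $V=I$. We first determine the joint eigenvalues of the Hessians at a point. We then extend $\phi$ locally to a map whose level sets are isoparametric, identify that map, and pass to all of $U$.

*Step 1: The Hessians at one point.* By Lemma 2, the $H_a(x)$ commute. Hence
$$H_\xi(x)=\sum_{i=1}^{N(x)}\langle\nu_i,\xi\rangle P_i,$$
where the $\nu_i\in\mathbb R^k$ are distinct and nonzero, and the $P_i$ are mutually orthogonal projections of ranks $m_i\ge1$. Put $\ell_i(\xi)=1+\langle\nu_i,\xi\rangle$. By Lemma 2, equation (4) at the point $x_\xi$ reads
$$\Big\|\sum_i\frac{m_i\nu_i}{\ell_i(\xi)}\Big\|^2=2\sum_i\frac{m_i\|\nu_i\|^2}{\ell_i(\xi)^2}.$$
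This holds for small $\xi$, and therefore as an identity of rational functions.

The hyperplanes $\{\ell_i=0\}$ are distinct. Comparing the double poles along each gives $m_i^2=2m_i$, so $m_i=2$. The identity then becomes $\sum_{i\ne j}\langle\nu_i,\nu_j\rangle/(\ell_i\ell_j)=0$. This says that the polynomial $Q=\prod_i\ell_i$ is harmonic.

By the Schwarz reflection principle, $Q$ is odd under reflection in each hyperplane $\{\ell_i=0\}$. These reflections therefore permute the finitely many hyperplanes. Two parallel hyperplanes would generate infinitely many, and so would two whose angle is an irrational multiple of $\pi$. For $i\ne j$, the vectors $\nu_i$ and $\nu_j$ are thus linearly independent, and their angle lies in $\pi\mathbb Q$.

*Step 2: Derivatives of the eigenvalues and eigenspaces.* Let $x_0$ be any point where $N(x)$ takes its maximum $N$ over $U$. If $N=0$ then $\phi$ is affine, so assume $N\ge1$.

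Choose $\xi$ such that the numbers $\langle\nu_i(x_0),\xi\rangle$ are distinct and nonzero. Near $x_0$, the eigenvalues of $H_\xi$ form $N$ separated clusters of size two and one cluster near zero. The spectral projections of these clusters are smooth. By Step 1, each of the first $N$ is a single $P_i$. By maximality there are no further $P_i$. So the $P_i$ and $\nu_i$ are smooth on a ball around $x_0$. The angles between the $\nu_i$ are continuous and lie in $\pi\mathbb Q$, and hence are constant.

Put $\nu_0=0$ and $P_0=I-\sum_{i\ge1}P_i$, and let $\mathcal E_i$ be the range of $P_i$. Take a vector field $Y$ in $\mathcal E_i$ and a vector $Z\in\mathcal E_j$, where $i,j\ge0$. Differentiating $H_aY=\nu_{ia}Y$ in any direction $X$ gives
$$D^3\phi(X,Y,Z)=\langle Y,Z\rangle\,\partial_X\nu_i+\langle\partial_XY,Z\rangle\,(\nu_i-\nu_j). \tag{8}$$
The left side is symmetric in its three arguments. We draw two consequences.

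First, let $i,j\ge1$ and $X\in\mathcal E_j$. Since $\dim\mathcal E_i=2$, there is a unit field $Y$ in $\mathcal E_i$ that is orthogonal to $X$ at the point considered. Comparing $D^3\phi(X,Y,Y)$ with $D^3\phi(Y,Y,X)$ gives
$$\partial_X\nu_i=c\,(\nu_i-\nu_j),\qquad c=\langle\partial_YY,X\rangle.$$
In particular, $\partial_X\nu_j=0$. For $i\ne j$, constancy of the angle then yields
$$0=\partial_X\frac{\langle\nu_i,\nu_j\rangle}{\|\nu_i\|}=c\,\frac{\langle\nu_i,\nu_j\rangle^2-\|\nu_i\|^2\|\nu_j\|^2}{\|\nu_i\|^3}.$$
Linear independence forces $c=0$. Therefore
$$\partial_X\nu_i=0\quad\text{for all }X\perp\mathcal E_0. \tag{9}$$

Second, let $Z$ be a vector field in $\mathcal E_0$. Let $X\in\mathcal E_i$ and $Y\in\mathcal E_j$, with $i\ge0$ and $j\ge1$. By (8),
$$D^3\phi(X,Z,Y)=-\langle\partial_XZ,Y\rangle\,\nu_j.$$
If $i\ne j$, exchanging $X$ and $Y$ shows that this vector is also a multiple of $\nu_i$, so it vanishes. If $i=j$, it equals $D^3\phi(Z,X,Y)=\langle X,Y\rangle\partial_Z\nu_i$. Put $\rho_i=-\log\|\nu_i\|$. Taking the inner product with $\nu_i$ gives $\langle\partial_XZ,Y\rangle=\langle X,Y\rangle\,\partial_Z\rho_i$. Together these cases show that, for every $X$,
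$$(I-P_0)\,\partial_XZ=S_ZX,\qquad S_Z=\sum_{i\ge1}(\partial_Z\rho_i)P_i. \tag{10}$$

*Step 3: An extension with isoparametric level sets.* Consider the metric connection $\nabla_XZ=P_0\partial_XZ$ on the bundle $\mathcal E_0$. For constant vectors $X,Y$ and fields $Z,\bar Z$ in $\mathcal E_0$, equation (10) gives
$$\langle\nabla_X\nabla_YZ,\bar Z\rangle=\langle\partial_X\partial_YZ,\bar Z\rangle+\langle S_ZY,S_{\bar Z}X\rangle.$$
The matrices $S_Z$ and $S_{\bar Z}$ are symmetric and commute. The right side is therefore symmetric in $X$ and $Y$, and the connection is flat.

By Lemma 2, the gradients $g_1,\dots,g_k$ lie in $\mathcal E_0$. They are parallel, because $P_0H_a=0$. Extend them to a parallel orthonormal frame $g_1,\dots,g_r$ of $\mathcal E_0$ on the ball, where $r=d-2N$. The Jacobian of $g_b$ is the symmetric matrix $S_{g_b}$, so $g_b$ is the gradient of a function $\psi_b$. We take $\psi_a=\phi_a$ for $a\le k$. The map $\psi=(\psi_1,\dots,\psi_r)$ satisfies $D\psi\,D\psi'=I$.

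By (9), near $x_0$ we can write $\rho_i=R_i\circ\psi$ with $R_i$ smooth. The Hessian of $\psi_b$ is then $\sum_i(\partial_bR_i)(\psi)P_i$.

Let $M$ be a small connected piece of the level set of $\psi$ through $x_0$. The $g_b$ form a parallel normal frame along $M$, and their shape operators have constant eigenvalues. Thus $M$ is isoparametric. The first $k$ components of its $i$th curvature normal are $-\nu_i$. The curvature normals are therefore distinct and nonzero, and each has multiplicity two.

*Step 4: Identification.* By (I), after a rigid motion $M$ is an open part of a regular adjoint orbit in $\mathfrak g=\mathbb R^d$. Since $\dim M=2N$, there are $N$ positive roots.

By (L1) and Lemma 2, the gradients of the components of $\Lambda$ also form a parallel orthonormal normal frame along $M$. Two such frames differ by a constant orthogonal matrix. We can therefore choose orthonormal coordinates on $\mathfrak t$ in which they agree. Now apply Lemma 2 to both $\psi$ and $\Lambda$. It shows that $\psi-\Lambda$ takes a single value on the points $x+\sum_{b\le r}\xi_bg_b(x)$, with $x\in M$ and $\xi$ small. These points fill a neighborhood of $x_0$.

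Up to an additive constant, we thus have $\phi=L\Lambda$ near $x_0$, with $LL'=I$. By (L1), the $\nu_i$ are the $N$ vectors $L\alpha/\langle\alpha,l\rangle$, where $l=\Lambda(x)$. In particular $L\alpha\ne0$, and
$$Q(\xi)=\varpi(l+L'\xi)/\varpi(l).$$

Fix $\alpha$, and reflect $\xi=0$ in the corresponding zero hyperplane of $Q$. Since $Q$ is odd under this reflection,
$$\varpi\Big(l-2\langle\alpha,l\rangle\frac{L'L\alpha}{\|L\alpha\|^2}\Big)=-\varpi(l).$$
This polynomial identity holds for $l$ in an open set, and hence for all $l\in\mathfrak t$.

Put $\zeta=L'L\alpha/\|L\alpha\|^2-\alpha$, so that $\langle\zeta,\alpha\rangle=0$. Replace $l$ by its reflection $l-2\langle\alpha,l\rangle\alpha$ and use (L2). This gives $\varpi(l+2\langle\alpha,l\rangle\zeta)=\varpi(l)$. Iterating,
$$\varpi(l+2j\langle\alpha,l\rangle\zeta)=\varpi(l)\quad\text{for all }j\in\mathbb N.$$
For regular $l$, the left side is a product of affine functions of $j$, and it equals a nonzero constant. Every factor is therefore constant. So $\langle\beta,\zeta\rangle=0$ for all roots $\beta$, which is the last condition in (6). By Lemma 3, $\phi$ agrees near $x_0$ with a spectral map $\bar\phi$.

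*Step 5: Extension to $U$.* Steps 2 to 4 show that $\phi$ is real analytic near every point where $N(x)$ is maximal. Let $\mathcal S$ be the singular set of $\bar\phi$. It is algebraic of codimension at least three, so $U\setminus\mathcal S$ is connected.

Let $U_1$ be the set of points of $U\setminus\mathcal S$ near which $\phi=\bar\phi$. This set is open and nonempty. Suppose $x\in U\setminus\mathcal S$ is a limit of points of $U_1$. The Hessians of $\phi$ and $\bar\phi$ agree at $x$, so $\sum_aH_a(x)^2$ has rank $2N$ by (L1) and (6). Hence $N(x)=N$. Both maps are then analytic on a ball around $x$, and they agree on an open subset of it. Thus $x\in U_1$, and by connectedness $U_1=U\setminus\mathcal S$.

By (L1) and (6), the second derivatives of $\bar\phi$ are unbounded near every point of $\mathcal S$. Since $\phi$ is smooth on $U$, the set $\mathcal S$ does not meet $U$. $\Box$

### Proof of Theorem 2

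By Lemma 3, we may take $\phi=L\Lambda$ with $L$ satisfying (6). Let $N$ be the number of positive roots, and put $\lambda=\Lambda(\mu)$. Then $V=I$ and
$$W_n=n\|L(\Lambda(T_n)-\lambda)\|^2\quad\text{almost surely.}$$
We also have $\delta:=\delta(\mu)=\min_\alpha\langle\alpha,\lambda\rangle$. One inequality holds because $\Lambda$ is 1-Lipschitz. The other follows by conjugating $\mu$ to $\lambda$ and moving to the nearest wall of $\mathcal C$.

**A signed density.** Let $r=\dim\mathfrak t$, and define on all of $\mathfrak t$
$$q_n(l)=\frac{\varpi(l)}{\varpi(\lambda)}\Big(\frac n{2\pi}\Big)^{r/2}e^{-n\|l-\lambda\|^2/2}.$$
By (L3) and (L2), the density of $\Lambda(T_n)$ on $\mathcal C$ is proportional to $\sum_{w\in\mathcal W}q_n(wl)$. Since $\varpi$ is harmonic, $\int_{\mathfrak t}q_n=1$, and the constant of proportionality is one. For measurable $h$ of polynomial growth, it follows that
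$$Eh(W_n)=\int_{\mathfrak t}h\big(n\|L(\Lambda(l)-\lambda)\|^2\big)\,q_n(l)\,dl. \tag{11}$$

The polynomial $\varpi$ is the product of the harmonic polynomials that belong to the simple factors. By (6), its Laplacian along the range of $L'$ is a weighted sum of its Laplacians along the $\mathfrak t_j$, with the weights $a_j^2$ from Lemma 3. It therefore vanishes. The full Laplacian vanishes too, so $\varpi$ is also harmonic along $\ker L$.

Apply the mean value property first in $\ker L$, and then on spheres in the range of $L'$. This gives
$$Eh(\chi_k^2)=\int_{\mathfrak t}h\big(n\|L(l-\lambda)\|^2\big)\,q_n(l)\,dl. \tag{12}$$
The integrands in (11) and (12) agree on $\mathcal C$.

**Part 1.** Taking indicator functions for $h$ gives $e_n(\mu)\le\int_{\mathfrak t\setminus\mathcal C}|q_n|$. Let $a=\sqrt n\,\delta$. We may assume $a\ge1$, since otherwise the bound holds with constant $e^{1/2}$.

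Put $Z=\sqrt n(l-\lambda)$. Then $|\varpi(l)/\varpi(\lambda)|\le(1+\|Z\|/a)^N$. Moreover, $l\notin\mathcal C$ implies $-\langle\alpha,Z\rangle>a$ for some $\alpha$. With $Z\sim N(0,I_r)$, we obtain
$$e_n(\mu)\le N\,E\big[(1+\|Z\|/a)^N\mathbf 1(Z_1>a)\big]\le N\,e^{-a^2/2}\,E(2+\|Z\|)^N.$$
The second inequality follows by shifting $Z_1$ by $a$. Since $N,r\le d$, this proves part 1.

**Part 2.** Taking $h(z)=z$ in (11) and (12) gives
$$EW_n-k=n\int_{\mathfrak t\setminus\mathcal C}\Gamma\,q_n,\qquad\Gamma(l)=\|L(\Lambda(l)-\lambda)\|^2-\|L(l-\lambda)\|^2.$$
The points of the closure of $\mathfrak t\setminus\mathcal C$ nearest to $\lambda$ are the points $l_\alpha=\lambda-\delta\alpha$, for those $\alpha$ with $\langle\alpha,\lambda\rangle=\delta$. Each lies on only one wall, because $\langle\beta,l_\alpha\rangle\ge\delta(1-\langle\alpha,\beta\rangle)>0$ for $\beta\ne\alpha$.

Near $l_\alpha$, write a point outside $\mathcal C$ as $l=\bar l-s\alpha$, with $\bar l\perp\alpha$ and $s>0$. Then $\Lambda(l)=\bar l+s\alpha$, and
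$$\Gamma(l)=4s\,\langle L\alpha,L(\bar l-\lambda)\rangle.$$
At $\bar l=l_\alpha$, the inner product equals $-\delta\|L\alpha\|^2<0$. On a small neighborhood of $l_\alpha$ we therefore have $\Gamma(l)\le-cs$ and $\varpi(l)\le-cs$, for some $c>0$. The integrand is thus positive there. The region where $\|\bar l-l_\alpha\|\le1/n$ and $1/n\le s\le2/n$ contributes at least $\exp(-n\delta^2/2-O(\log n))$.

Outside these neighborhoods, $\mathfrak t\setminus\mathcal C$ has distance strictly greater than $\delta$ from $\lambda$. Since $\Gamma\varpi$ grows polynomially, the contribution of that region is exponentially smaller. Hence
$$EW_n-k\ge\exp(-n\delta^2/2-o(n)).$$

On the other hand, $W_n\le n\|T_n-\mu\|^2\sim\chi_d^2$. Integrating tail probabilities gives
$$|EW_n-k|\le2n\delta^2e_n(\mu)+\int_{2n\delta^2}^\infty P(\chi_d^2>z)\,dz.$$
The last integral is $\exp(-n\delta^2+o(n))$. Therefore $e_n(\mu)\ge\exp(-n\delta^2/2-o(n))$. Together with part 1, this proves part 2.

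**Part 3.** Use the coordinates $(v,u)$ of Section 3. By Taylor expansion and Lemma 2, $\sqrt n(W_n-\|\widetilde X_n\|^2)$ converges in distribution to $2J_3=u'H_vu$. By (L1) and (6), the Hessians at $\mu$ are not all zero. The limit is thus a nonconstant polynomial in a standard normal vector. $\Box$

### Proof of Theorem 3

Apply Lemma 1 to $W_n^0$, so that $Y_n=X_n$, and normalize $\phi$ at $\mu$ as before. For smooth compactly supported $h$, expanding $Eh(X_n)$ to first order gives
$$E[h(v)p_1(v)]=\tfrac12\sum_aE\big[\partial_ah(v)\;y'H_ay\big],\qquad y=(v,u). \tag{13}$$
By truncation, this identity extends to polynomials $h$. The choice $h(v)=v_a$ shows that $p_1=0$ implies $\operatorname{tr}H_a=0$ for every $a$.

Suppose that $\liminf_n n\,b_n(\mu)=0$. Testing the expansion in Lemma 1 against smooth compactly supported functions gives $p_1=p_2=0$. Hence $\gamma_1,\gamma_2,\gamma_3$ and all the $\operatorname{tr}H_a$ vanish at $\mu$.

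The set where at least one of these quantities is nonzero is open. If it were empty, Theorem 1 would give (4), with left side zero. All Hessians would then vanish, and $\phi$ would be affine. This proves the lower bound.

The function $\arctan(t_1/t_2)$ is harmonic. The norm of its gradient is $1/\|t\|$, which is constant along the gradient curves, since these are arcs of circles about the origin. In the coordinates $(v,u)$, both diagonal entries of its Hessian therefore vanish. Thus $E[y'Hy\mid v]=0$, and (13) gives $p_1=0$. Lemma 1 now yields $b_n(\mu)=O(1/n)$. $\Box$
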